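# The Computational Threshold of Dynamical Stability in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Su (2023) proved that the linearly stable minima of two-layer ReLU networks generalize once the learning rate is large. We ask at which learning rates such minima can be *found*. For $n$ uniform inputs on the $d$-dimensional sphere, with $d^{1+\gamma}\le n\le d^{2-\gamma}$, we locate the threshold $\eta_*$ for every batch size, including its constant. Below $\eta_*$, a polynomial-time algorithm finds a stable minimum for all normalized labels. Above $\eta_*$, no polynomial-time algorithm does so under a standard lattice assumption, even for data that have stable minima at polynomially larger learning rates. For batch size one,
$$\eta_*=\frac{2\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)\sqrt n}\approx\frac{0.956}{\sqrt n}.$$
For $1\ll B\ll d$, the threshold grows like the square root of the batch size $B$. It reaches its value for gradient descent at the finite ratio $B/d=\pi(8-\pi)/(16-4\pi)\approx4.445$.

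## 1 Introduction

A minimum that amplifies small perturbations is an unlikely endpoint of training. This observation underlies the stability approach to implicit regularization (Wu et al., 2018; Ma and Ying, 2021). Wu and Su (2023) turned it into a high-dimensional generalization guarantee. For two-layer ReLU networks, every minimum that is linearly stable for stochastic gradient descent (SGD) with learning rate (LR) $\eta$ has risk $\tilde O(1/(\eta^2n))$, whatever the width. For gradient descent (GD), their bound is $d$ times larger.

This guarantee improves with the LR, but it applies only after a stable minimum has been reached. Wu and Su observed that training can diverge although stable minima exist, and they repaired this by gradient clipping. It is not clear whether some repair is always available. Two questions arise:

- At which LRs can a stable minimum be found in polynomial time whenever one exists?
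- How does the answer change between SGD and GD?

**Our contributions.** Let
$$E_*=\frac1{\sqrt{2\pi}}\int_0^1\frac{dq}{(1-q^2)^{1/4}}=\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}\approx0.478 .$$
For labels of unit mean square, both questions are answered by the following threshold.

| Batch size | $\eta_*$, up to a factor $1+o(1)$ |
|---|---|
| $B=1$ | $2E_*/\sqrt n$ |
| $1\ll B\ll d$ | $4E_*\sqrt{\pi B/n}$ |
| $B/d\to b\in(0,b_c]$ | $4E_*\sqrt{\tau(\pi-\tau)d/n}$, where $\tau=2+b-\sqrt{4+b^2}$ |
| $B\ge b_cd$, or GD | $2\pi E_*\sqrt{d/n}$ |

Here $b_c=\pi(8-\pi)/(16-4\pi)$. Our main findings are as follows.

- We determine the exact path-norm constraint that linear stability imposes at each batch size (Theorem 3.2).
- Below $\eta_*$, we construct a stable minimum in polynomial time for all normalized labels (Theorem 4.1).
- Above $\eta_*$, we show that finding a stable minimum would solve worst-case lattice problems. This holds even when the labels nearly come from a small teacher network and stable minima exist far above $\eta_*$ (Theorem 5.2).

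Thus, in our range of sample sizes, the bounds of Wu and Su are informative only at LRs where stable minima can be intractable to find. Clipping, warm-up and polynomial over-parameterization do not change this.

### 1.1 Related works

**Dynamical stability.** Mulayoff and Michaeli (2024) computed the mean-square stability threshold of a given minimum. Velikanov et al. (2023) derived spectral conditions related to our Proposition 3.1. Qiao et al. (2024) and Liang et al. (2025) studied the generalization of stable ReLU networks with biases. These works do not address the complexity of finding a stable minimum.

**Memorization and spin glasses.** Bubeck et al. (2020) determined the total weight needed for approximate memorization, up to logarithmic factors. Montanari and Urbani (2025) studied noise fitting by gradient flow through a Gaussian model and dynamical mean field theory. We use the ground-state formula of Chen and Sen (2017). Our construction adapts the Hessian ascent of Subag (2021), with random steps in the spirit of Sandhu and Shi (2024).

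**Ellipsoid fitting.** Each step of our algorithm fits an ellipsoid. Following Bandeira and Maillard (2025), the threshold $d^2/4$ for that problem was established by Misiakiewicz and Wen (2026), de la Cerda et al. (2026), and Koehler and Sohn (2026). The last work also corrects small data-dependent residuals by duality. We need a related uniform statement for $n\ll d^2$ with a precise radius, and we prove it directly.

**Hardness of learning.** Song et al. (2021) and Li et al. (2025) based the hardness of learning shallow networks on the problem of Bruna et al. (2021). The use of a learner to distinguish structured labels from random ones follows Daniely et al. (2014). We adapt these ideas to bias-free networks and match the resulting threshold with an algorithm.

**Notation.** Limits are taken as $d\to\infty$, and w.h.p. means with probability tending to one. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\hat{\mathbb E}$ for the sample average. The variable $Z$ is standard normal. Constants in $\lesssim$ and $O(\cdot)$ may depend on parameters that are fixed as $d\to\infty$.

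## 2 Preliminaries

Fix $\gamma>0$ and assume $d^{1+\gamma}\le n\le d^{2-\gamma}$. The inputs $x_1,\dots,x_n$ are independent and uniform on $\sqrt d\,\mathbb S^{d-1}$. They form the rows of $X$. The model and its path norm are
$$f(x;\theta)=\sum_{j=1}^m a_j\sigma(w_j^Tx),\qquad \|\theta\|_{\mathcal P}=\sum_j|a_j|\|w_j\|,$$
where $\sigma(u)=\max(u,0)$, $\sigma'(u)=1_{u>0}$, and the width $m$ is unrestricted.

A *minimum* is a parameter with $f(x_i;\theta)=y_i$ for all $i$. Put $g_i=\nabla_\theta f(x_i;\theta)$ and $G=\hat{\mathbb E}[gg^T]$. Near a minimum, SGD on the square loss linearizes to
$$\delta_{t+1}=(I-\eta H_t)\delta_t .$$
Here $H_t$ averages $g_ig_i^T$ over $B$ indices drawn uniformly with replacement. The batch size may depend arbitrarily on $d$. We denote GD by $B=\infty$, for which $H_t=G$.

**Definition 2.1** (Wu and Su, 2023). The parameter $\theta$ is *linearly stable* if $\|\mathbb E\delta_t\delta_t^T\|_F\le\|\mathbb E\delta_0\delta_0^T\|_F$ for all $t$ and all initial distributions.

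Multiplying $\theta$ by $\sqrt s$ multiplies its predictions by $s$ and divides its stable LRs by $s$. We therefore fix the scale of the labels. We call $y$ *normalized* if
$$|y|:=\max\{\|y\|/\sqrt n,\ \|y\|_\infty/\log d\}\le1 .$$

In computational statements, $n$, $B$ and $\eta$ are efficiently computable functions of $d$. Real numbers are handled to polynomially many bits, and we suppress rounding.

## 3 The exact strength of stability-induced regularization

Let $c=1-1/B$. When $c\eta\|G\|<2$, define the scores
$$\ell_i=\eta\, g_i^T(2I-c\eta G)^{-1}g_i .$$

**Proposition 3.1.** *Let $B<\infty$. Linear stability implies $\eta\|G\|\le2$ and $\frac1n\sum_i\ell_i\le B$. Conversely, $c\eta\|G\|<2$ and $\max_i\ell_i\le B$ imply linear stability. For GD, linear stability is equivalent to $\eta\|G\|\le2$.*

The proof is in Appendix B. The necessary and sufficient conditions meet when the scores are nearly equal, which our construction will arrange.

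Let $\rho(s)=cs^2/(4-2cs)$ if $cs<2$, and let $\rho(s)=\infty$ otherwise. For $\omega,\tau\ge0$, define
$$\Phi(\omega,\tau)=\omega+d\tau+\rho\Big(\frac{2(\omega+\tau)}\pi\Big)+d\rho(\tau),$$
$$\kappa_B=\sup\{4\sqrt{\omega\tau}:\ \Phi(\omega,\tau)\le B,\ \Phi(\omega,\tau)<\infty\}.$$

**Theorem 3.2.** *W.h.p. over $X$, every $\theta$ that is linearly stable at LR $\eta$ satisfies*
$$\|\theta\|_{\mathcal P}\le(1+o(1))\,\kappa_B/\eta .$$

**Proof idea.** Let $W=\sum_j\|w_j\|^2$ and $A=\sum_ja_j^2$. The trace of $G$ is about $(W+dA)/2$. Constant functions force one eigenvalue of at least about $(W+A)/(2\pi)$. Linear functions force $d$ eigenvalues of at least about $A/4$. These contributions bound the average score from below by approximately $\Phi(\eta W/4,\eta A/4)$. Appendix B gives the details.

We now define
$$P=\frac{\sqrt{n/d}}{E_*},\qquad \eta_*=\frac{\kappa_B}{P}.$$
For $B=1$, we have $\rho=0$ and $\kappa_1=2/\sqrt d$. When $B\to\infty$, the first and third terms of $\Phi$ are $o(B)$ as long as $\omega+\tau$ stays away from $\pi$. The constraints thus become
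$$\omega+\tau\le\pi,\qquad \frac{\tau(4-\tau)}{4-2\tau}\le \frac Bd,\qquad \tau<2 .$$
The optimum takes $\tau$ as large as allowed, up to $\pi/2$. This gives the table in Section 1.

**Comparison with existing works.** Wu and Su obtained the orders of $\kappa_1$ and $\kappa_\infty$, and compared SGD at LR $\eta$ with GD at LR $\sqrt d\,\eta$. The exact ratio is $\kappa_\infty/\kappa_1=\pi\sqrt d$. The next section shows that the constant in Theorem 3.2 cannot be improved for any $B$.

## 4 Below the threshold

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$. There is a randomized polynomial-time algorithm with the following property w.h.p. over $X$. For every normalized $y$ and every $\eta\le(1-\varepsilon)\eta_*$, it outputs a linearly stable minimum with probability $1-o(1)$.*

The labels may depend on $X$. The output has no zero preactivation on the data, so the convention for $\sigma'(0)$ plays no role.

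**Proof idea.** Each neuron is the endpoint of a Gaussian random walk. The covariance of each step is an ellipsoid, chosen so that the preactivation of sample $i$ diffuses at a prescribed rate. Faster diffusion near the kink raises the expected output on that sample. We can prescribe all $n$ rates at once, provided that their deviations from one have Euclidean norm below $2\sqrt d$. Spending this budget optimally produces the integral $E_*$. The randomness of the walk also controls the spectrum of $G$ and equalizes the scores. The full proof is in Appendix C.

The next proposition shows that nothing better is possible for noise.

**Proposition 4.2.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. from a fixed bounded distribution with mean zero and variance one, independent of $X$. W.h.p., every $\theta$ satisfies*
$$\frac1n\sum_i\zeta_if(x_i;\theta)\le(1+o(1))\frac{\|\theta\|_{\mathcal P}}P+o(1)\big(\hat{\mathbb E}f^2\big)^{1/2}.$$

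A minimum for the labels $\zeta$ therefore has path norm at least $(1-o(1))P$. By Theorem 3.2, none is stable when $\eta\ge(1+\varepsilon)\eta_*$. Together with Theorem 4.1, this shows that $\eta_*$ is the LR at which stable memorization of noise ends, and that Theorem 3.2 is sharp.

## 5 Above the threshold

Structured labels can have stable minima well above $\eta_*$. We now show that these can be hard to find.

**Assumption 5.1** (Continuous learning with errors). Let $s$ be uniform on $\mathbb S^{k-1}$. Consider independent samples
$$(z,\ s^Tz+e \bmod 1),\qquad z\sim\mathcal N\big(0,\tfrac{2k}\pi I_k\big),\quad e\sim\mathcal N\big(0,\tfrac{k^{-10}}{2\pi}\big).$$
No algorithm running in time polynomial in $k$ distinguishes these, with advantage bounded away from zero, from samples whose second coordinate is uniform and independent of $z$.

Bruna et al. (2021) proved that a distinguisher would give a polynomial-time quantum algorithm approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. In their normalization, our frequency is $2\sqrt k$ and our noise level is $k^{-5}$.

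**Theorem 5.2.** *Fix $\varepsilon\in(0,1)$. There are $\alpha>0$ and a distribution over training sets, with inputs as in Section 2, such that the following hold.*

1. *W.h.p., $\|y\|=(1+o(1))\sqrt n$ and $\|y\|_\infty\le\log d$. Moreover, $\max_i|y_i-f^*(x_i)|\lesssim d^{-\alpha}$ for a teacher network $f^*$ that is independent of $X$ and has width and path norm at most $d^{\gamma/8}$.*
2. *W.h.p., a linearly stable minimum exists for every $\eta\le d^{\alpha/2}\eta_*$.*
3. *Suppose Assumption 5.1 holds and $\eta\ge(1+\varepsilon)\eta_*$. No polynomial-time algorithm outputs, with probability bounded away from zero, a linearly stable $\theta$ whose root mean square training error is at most $\varepsilon/10$.*

**Proof idea.** By Theorem 3.2 and Proposition 4.2, a stable minimum above $\eta_*$ certifies that the labels are not noise. The certificate is checked by computing a path norm. It remains to build a teacher whose labels look like noise. Bias-free networks are homogeneous, so we use a periodic function of a ratio. The frequency then varies between samples, and the reduction generates each frequency by rejection sampling. The full proof is in Appendix D.

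## 6 Conclusion

One explicit LR marks both the end of stable memorization and, under Assumption 5.1, the onset of computational hardness. Its dependence on the batch size quantifies the regularization gap between SGD and GD, which closes at about $4.445d$ samples per batch.

Our algorithm is not SGD, and we do not know how close clipped SGD comes to $\eta_*$. The hardness result concerns particular teachers with polynomially small label perturbations, so other targets may remain easy at larger LRs. The regime $n\gtrsim d^2$ is not treated here.

## References

- Bandeira, A. and Maillard, A. Exact threshold for approximate ellipsoid fitting of random points. *Electron. J. Probab.*, 2025.
- Baum, E. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988.
- Bruna, J., Regev, O., Song, M. J., and Tang, Y. Continuous LWE. *STOC*, 2021.
- Bubeck, S., Eldan, R., Lee, Y. T., and Mikulincer, D. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
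- Chen, W.-K. and Sen, A. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, 2017.
- Daniely, A., Linial, N., and Shalev-Shwartz, S. From average case complexity to improper learning complexity. *STOC*, 2014.
- de la Cerda, S., Potechin, A., Tulsiani, M., and Xu, J. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415, 2026.
- Koehler, F. and Sohn, Y. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372, 2026.
- Li, S., Zadik, I., and Zampetakis, M. On the hardness of learning one hidden layer neural networks. *ALT*, 2025.
- Liang, T., Qiao, D., Wang, Y.-X., and Parhi, R. Stable minima of ReLU neural networks suffer from the curse of dimensionality. *NeurIPS*, 2025.
- Ma, C. and Ying, L. On linear stability of SGD and input-smoothness of neural networks. *NeurIPS*, 2021.
- Misiakiewicz, T. and Wen, G. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.
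- Montanari, A. and Urbani, P. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269, 2025.
- Mulayoff, R. and Michaeli, T. Exact mean square linear stability analysis for SGD. *COLT*, 2024.
- Qiao, D., Zhang, K., Singh, E., Soudry, D., and Wang, Y.-X. Stable minima cannot overfit in univariate ReLU networks. *NeurIPS*, 2024.
- Sandhu, J. S. and Shi, J. Sum-of-squares & Gaussian processes I: Certification. Preprint, 2024.
- Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge, 2014.
- Song, M. J., Zadik, I., and Bruna, J. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.
- Subag, E. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
- Velikanov, M., Kuznedelev, D., and Yarotsky, D. A view of mini-batch SGD via generating functions. *ICLR*, 2023.
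- Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.
- Wu, L., Ma, C., and E, W. How SGD selects the global minima in over-parameterized learning. *NeurIPS*, 2018.
- Wu, L. and Su, W. J. The implicit regularization of dynamical stability in stochastic gradient descent. *ICML*, 2023.

---

# Appendix

## A Technical background

We use the following known results.

**Concentration.** A function of $X$ that is $K$-Lipschitz in Frobenius norm deviates from its mean by $t$ with probability at most $2\exp(-t^2/(CK^2))$. This follows by tensorizing the log-Sobolev inequality on the sphere.

**Ground states** (Chen and Sen, 2017, Theorem 1). Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=\xi'(0)=0$. Let $\mathcal G$ be a centered Gaussian process on $\mathbb S^{d-1}$ with covariance $\xi(w^Tw')$. Every positive, continuous, concave, nonincreasing function $\varphi$ on $[0,1]$ satisfies
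$$\lim_{d\to\infty}\frac{\mathbb E\max\mathcal G}{\sqrt d}\le\frac12\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)dq.\tag{1}$$

**The cosine transform** (Schneider, 2014, Section 3.5). For each $r$ there is $p$ such that every even $F\in C^p(\mathbb S^r)$ equals $\int|v^Tx|h(v)\,dv$ for a unique even continuous $h$. The closed graph theorem then gives $\|h\|_\infty\le C_r\|F\|_{C^p}$.

For $\lambda\in\mathbb R^n$, define the traceless matrix $M(\lambda)=\sum_i\lambda_i(x_ix_i^T-I)$. Let $X_S$ consist of the rows indexed by $S$.

**Lemma A.1.** *The following hold w.h.p., and (iii) holds with probability at least $1-e^{-d}$.*

- *(i) $\|\hat{\mathbb E}xx^T-I\|=o(1)$, $\|\hat{\mathbb E}x\|=o(1)$, and $\max_{i\ne j}(x_i^Tx_j)^2\lesssim d\log d$.*
- *(ii) Uniformly over unit $w$, $\hat{\mathbb E}\sigma(w^Tx)\to1/\sqrt{2\pi}$ and $\|\hat{\mathbb E}\sigma'(w^Tx)xx^T-I/2\|\to0$.*
- *(iii) $\|X_S\|^2\lesssim d+|S|\log d$ for all $S$.*
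- *(iv) $\|M(\lambda)\|_F^2\lesssim d^2\log d\,\|\lambda\|^2$ for all $\lambda$.*

*Proof.* Parts (i) and (iii) follow from standard sub-Gaussian estimates and union bounds (Vershynin, 2018, Section 4.6).

For (ii), the sets $\{w^Tx>0,\ |v^Tx|>t\}$ and $\{|v^Tx|>t\}$ have VC dimension $O(d)$. Their empirical probabilities are therefore uniformly accurate to $O(\sqrt{d/n})$. Integrating over $t$ controls the required averages after truncating $(v^Tx)^2$ at $\log d$. By (i), the remainder $\hat{\mathbb E}(v^Tx)^2-\hat{\mathbb E}\min\{(v^Tx)^2,\log d\}$ is uniformly $o(1)$.

For (iv), view $x_ix_i^T-I$ as vectors. Their squared norms are at most $d^2$, and their covariance has norm at most $2$. Apply the matrix Chernoff inequality. ∎

## B Missing proofs in Section 3

### B.1 Proof of Proposition 3.1

The claim for GD is immediate. For $B<\infty$, second moments evolve by the map
$$\mathcal TQ=\mathbb E(I-\eta H_t)Q(I-\eta H_t)=Q-\eta(GQ+QG)+c\eta^2GQG+\frac{\eta^2}B\hat{\mathbb E}[(g^TQg)gg^T].$$
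This map is self-adjoint and preserves the semidefinite order.

Stability gives $\langle Q,\mathcal TQ\rangle\le\|Q\|_F^2$ for $Q\succeq0$. By Jensen's inequality,
$$2\operatorname{tr}(QGQ)-c\eta\operatorname{tr}(QGQG)\ge\frac\eta B\operatorname{tr}^2(QG).$$
Taking the projector onto a top eigenvector of $G$ gives $\eta\|G\|\le2$. Taking $Q=R:=(2I-c\eta G)^{-1}$ gives $\eta\operatorname{tr}(RG)\le B$, which bounds the average score.

Conversely, $\mathcal TR-R=\eta\,\hat{\mathbb E}[(\ell/B-1)gg^T]\preceq0$. Since $R\succ0$, all orbits of $\mathcal T$ on symmetric matrices are bounded. Self-adjointness then makes $\mathcal T$ a contraction in Frobenius norm. ∎

### B.2 Proof of Theorem 3.2

Discard neurons with $w_j=0$, whose gradients vanish. Define $W$ and $A$ as in Section 3. We may assume $A>0$. Lemma A.1(ii) gives $\operatorname{tr}G=(1+o(1))(W+dA)/2$ and
$$\lambda_1(G)\ge\|\hat{\mathbb E}g\|^2\ge\sum_j(\|w_j\|^2+a_j^2)\Big(\hat{\mathbb E}\sigma\Big(\frac{w_j^Tx}{\|w_j\|}\Big)\Big)^2=(1+o(1))\frac{W+A}{2\pi}.$$

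For $v\in\mathbb R^d$, let $e_v$ be the parameter direction with component $a_jv/\sqrt A$ along each $w_j$ and zero along each $a_j$. The map $v\mapsto e_v$ is a linear isometry. For unit $v$,
$$e_v^TGe_v\ge\frac{(\hat{\mathbb E}[(g^Te_v)(v^Tx)])^2}{\hat{\mathbb E}(v^Tx)^2}=(1+o(1))\frac A4.$$
Hence $\lambda_d(G)\ge(1-o(1))A/4$.

Put $\omega=\eta W/4$ and $\tau=\eta A/4$. The average score equals $\frac\eta2\operatorname{tr}G+\sum_k\rho(\eta\lambda_k(G))$. The function $\rho$ is nondecreasing and convex, with $\rho(0)=0$. Proposition 3.1 therefore gives $\Phi((1-o(1))(\omega,\tau))\le B$. For GD, the same value of $\Phi$ is finite because $\eta\lambda_1(G)\le2$. Finally, $\|\theta\|_{\mathcal P}\le\sqrt{WA}=4\sqrt{\omega\tau}/\eta$. ∎

## C Missing proofs in Section 4

### C.1 Ellipsoids with prescribed values

Let $\mathcal Q_L=\{Q:0\preceq Q\preceq(L/d)I,\ \operatorname{tr}Q=1\}$.

**Lemma C.1.** *For each $\vartheta\in(0,2)$ there is $L\ge2$ such that the following holds w.h.p. For every $v\in\mathbb R^n$ with $\|v\|\le\vartheta\sqrt d$ and $\|v\|_\infty\le\log^{-4}d$, some $Q\in\mathcal Q_L$ satisfies $x_i^TQx_i=1+v_i$ for all $i$.*

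*Proof.* Put $\Lambda(M)=\max_{Q\in\mathcal Q_L}\operatorname{tr}(QM)$. This function is convex, orthogonally invariant and $\sqrt{L/d}$-Lipschitz in Frobenius norm. It is nonnegative on traceless matrices. By separation, it suffices to prove $\lambda^Tv\le\Lambda(M(\lambda))$ for all $\lambda$.

Let $S\subset J$ index the $s=\lfloor d/\log^2d\rfloor$ and $s'=\lceil d\log d\rceil$ entries of $\lambda$ with largest absolute values. Define
$$N(\lambda)=\|\lambda_S\|_1+\sqrt d\,\|\lambda_{S^c}\|,\qquad \bar\Lambda(\lambda)=\mathbb E[\Lambda(M(\lambda))\mid X_S],$$
where $\lambda$ is held fixed in the expectation.

**Step 1: uniform concentration.** We claim that w.h.p., for all $\lambda$,
$$\Lambda(M(\lambda))\ge\bar\Lambda(\lambda)-N(\lambda)/\log^3d.\tag2$$
Fix $\lambda$ with $N(\lambda)=1$ and condition on $X_S$. Let $D=\operatorname{diag}(\lambda_{S^c})$, so that $\|D\|\le1/s$. Suppose $X_{S^c}$ satisfies Lemma A.1(iii). Integrating over the level sets of $\lambda_i^2$ gives
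$$\|DX_{S^c}\|^2\lesssim d\|D\|^2+\|\lambda_{S^c}\|^2\log d\lesssim(\log^4d)/d .$$
On this set, $X_{S^c}\mapsto\Lambda(M(\lambda))$ is thus $O(\log^2d/d)$-Lipschitz. Extend it to all $X_{S^c}$ with the same constant. The extension changes the mean by at most $d^{O(1)}e^{-d}$. It deviates from its mean by $1/(4\log^3d)$ with probability at most $\exp(-\Omega(d^2/\log^{10}d))$.

Take a union bound over $S$ and over a $d^{-10}$-net of the corresponding vectors $\lambda$. There are $\exp(O(n\log d))$ choices. Both $\Lambda(M(\lambda))$ and $\bar\Lambda(\lambda)$ are $O(d^2)$-Lipschitz in $\lambda$ for fixed $S$. Intersecting with the event in Lemma A.1(iii) proves (2).

**Step 2: the large entries.** Let $e=\operatorname{sign}(\lambda_S)$, extended by zero. By Lemma A.1(iii), $\|M(e)\|\le C_1d$. Thus $I/d+M(e)/(C_1d^2)\in\mathcal Q_2$.

Since $\langle x_ix_i^T-I,x_jx_j^T-I\rangle=(x_i^Tx_j)^2-d$, Lemma A.1(i) gives
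$$\langle M(\lambda_S),M(e)\rangle\ge(d^2-d-Csd\log d)\|\lambda_S\|_1 .$$
By Jensen's inequality,
$$\bar\Lambda(\lambda)\ge\Lambda(M(\lambda_S))\gtrsim\|\lambda_S\|_1.\tag3$$

**Step 3: the small entries.** Fix $\vartheta_1\in(\vartheta,2)$. We claim that, for large $L$,
$$\bar\Lambda(\lambda)\ge\vartheta_1\sqrt d\,\|\lambda_{J^c}\|.\tag4$$
Assume $\lambda_{J^c}\neq0$. Obtain $b$ from $\lambda$ by zeroing the entries in $S$ and clipping the others in absolute value at $\min_{i\in J}|\lambda_i|$. Then $\|b\|\ge\|\lambda_{J^c}\|$. The numbers $t_i=\sqrt d|b_i|/\|b\|$ satisfy $\sum_it_i^2=d$ and $\max_it_i\le\sqrt{d/(s'-s)}\to0$.

Shrinking an independent centered summand cannot increase the expectation of a convex function. Hence $\bar\Lambda(\lambda)\ge\mathbb E[\Lambda(M(\lambda_S)+M(b))\mid X_S]$. The law of $M(b)$ is orthogonally invariant, so we may conjugate $M(\lambda_S)$ by an independent Haar matrix. The conjugate has mean zero. Therefore $\bar\Lambda(\lambda)\ge\mathbb E\Lambda(M(b))$.

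We next show that the spectrum of $Y=M(b)/(\sqrt d\|b\|)$ converges to the semicircle law on $[-2,2]$. For traceless symmetric $U$, we have $\mathbb E(x^TUx)^2=\frac{2d}{d+2}\|U\|_F^2$. The Gaussian matrix with the covariance of $Y$ is thus a traceless GOE matrix with this limiting spectrum.

Replace the summands of $Y$ one at a time by their Gaussian counterparts. Both versions of the $i$th summand have expected cubed Schatten 3-norm $O(t_i^3)$. For nonreal $z$, a third-order expansion shows that $\mathbb E\,d^{-1}\operatorname{tr}(Y-z)^{-1}$ changes by $O(d^{-1}\sum_it_i^3)=o(1)$. The original summands have nuclear norm at most $2t_i$. By the Efron–Stein inequality, this normalized trace has variance $O(1/d)$.

The spectrum therefore converges in probability, uniformly in $b$. Finally, $\Lambda(Y)$ is nonnegative and is at least the $\lceil d/L\rceil$th largest eigenvalue of $Y$. Taking $L$ large proves (4).

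**Step 4: conclusion.** We have
$$N(\lambda)\lesssim\log^{5/2}d\,\|\lambda_S\|_1+\sqrt d\,\|\lambda_{J^c}\|.$$
So (2)–(4) give $\Lambda(M(\lambda))\ge(1-o(1))\bar\Lambda(\lambda)$. On the other hand,
$$\lambda^Tv\le\frac{s'}{s\log^4d}\|\lambda_S\|_1+\vartheta\sqrt d\,\|\lambda_{J^c}\|\le\Big(\frac\vartheta{\vartheta_1}+o(1)\Big)\bar\Lambda(\lambda).\qquad∎$$

### C.2 Sampling the neurons

**Lemma C.2.** *Fix $\delta>0$. W.h.p. over $X$, a polynomial-time procedure achieves the following for every normalized $y$, with failure probability at most $1/d$. It produces a list of pairs $(\epsilon,w)\in\{\pm1\}\times\mathbb R^d$ that is invariant under $w\mapsto-w$. Write $u_i=w^Tx_i$, and let $\langle\cdot\rangle$ denote the average over the list. Then no $u_i$ vanishes, and:*

- *(a) $\big|y-(P\langle\epsilon\sigma(u_i)\rangle)_{i\le n}\big|\le\delta$.*
- *(b) $\langle\|w\|^2\rangle\to1$, $\langle\sigma(u_i)\rangle\to1/\sqrt{2\pi}$ and $\langle\sigma(u_i)^2\rangle\to1/2$, uniformly in $i$.*
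- *(c) $\sup_{\|\lambda\|=1}\langle\|\sum_i\lambda_ir_i\|^2\rangle=o(n)$, where*
$$r_i=\Big(\sigma(u_i)-\tfrac1{\sqrt{2\pi}},\ \big(\sigma'(u_i)-\tfrac12\big)x_i-\tfrac w{\sqrt{2\pi}}\Big).$$

*All limits are uniform in $y$.*

*Proof.* Fix $0<\vartheta_0<\vartheta<2$ and an integer $T$. Condition on the events of Lemmas A.1 and C.1. Let $\nu=\sqrt{d/n}$ and $q_k=k/T$. For $k<T$, let $p_k$ be the density of $\mathcal N(0,1-q_k)$, and put
$$m_k^2=\mathbb E\,p_k(\sqrt{q_k}Z)^2=\frac1{2\pi\sqrt{1-q_k^2}}.$$

**The walk.** Start at $w_0=0$. Given $w_k$, set
$$v_i=\vartheta_0\,\nu\, y_i\,p_k(w_k^Tx_i)/m_k .$$
Then $\|v\|_\infty=O(\nu\log d)$. If $\|v\|\le\vartheta\sqrt d$, find $Q_k\in\mathcal Q_L$ with $|x_i^TQ_kx_i-1-v_i|\le1/n$ for all $i$. By Lemma C.1, this convex program is solvable in polynomial time. Otherwise, use the fallback $Q_k=I/d$. Draw $w_{k+1}\sim\mathcal N(w_k,Q_k/T)$.

In both cases, $x_i^TQ_kx_i=1+O(\nu\log d)$. For each $i$, the standardized increments of $w_k^Tx_i$ are independent standard normals. Thus $w_k^Tx_i$ is within $O(\nu\log d)$ in $L^2$ of an $\mathcal N(0,q_k)$ variable. Also, $\mathbb E\|w_T\|^2=1$.

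To generate a pair, draw a uniform sign $\epsilon$, run the walk with labels $\epsilon y$, and multiply $w_T$ by an independent uniform sign. We first verify (a)–(c) for expectations under this law. Part (b) follows from the preceding paragraph.

**Step 1: concentration along the walk.** Let $h$ have bounded first and second derivatives. For fixed $\lambda$,
$$\Big\|\sum_i\lambda_i\big(h(w_k^Tx_i)-\mathbb Eh(\sqrt{q_k}Z)\big)\Big\|_{L^2}\lesssim\sqrt n\,\|\lambda\|\,(d^{-1/2}+\nu\log d).\tag5$$
To prove this, put $h_j(u)=\mathbb Eh(u+\sqrt{q_k-q_j}Z)$ and consider $\sum_i\lambda_ih_j(w_j^Tx_i)$ for $j\le k$. Each increment has conditional mean $O(\nu\log d)\|\lambda\|_1$. By the Gaussian Poincaré inequality, its conditional variance is $O(\|X\|^2\|\lambda\|^2/d)$. Summing at most $T$ increments gives (5).

Apply (5) with $h=p_k^2/m_k^2$ and $\lambda_i=y_i^2/n$, for which $\|\lambda\|\le\log d/\sqrt n$. This gives $\|v\|^2/d\le\vartheta_0^2+o_{\mathbb P}(1)$. Hence the fallback has probability $o(1)$.

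**Step 2: fitting the labels.** Let $\psi(s,u)=\mathbb E|u+\sqrt sZ|$. Its derivative in $s$ is the $\mathcal N(0,s)$ density at $u$. Writing $\tilde v_i=x_i^TQ_kx_i-1$, we have
$$\begin{aligned}\mathbb E[\psi(1-q_{k+1},w_{k+1}^Tx_i)\mid w_k]&=\psi(1-q_k+\tilde v_i/T,\,w_k^Tx_i)\\&=\psi(1-q_k,w_k^Tx_i)+\frac{\tilde v_i}Tp_k(w_k^Tx_i)+o(\nu).\end{aligned}$$
Take expectations and sum over $k$. With $E_T=T^{-1}\sum_{k<T}m_k$, this yields
$$\mathbb E|w_T^Tx_i|=\sqrt{2/\pi}+\vartheta_0E_T\,\nu y_i+o(\nu)(1+|y_i|).$$
Averaging over the two signs cancels the constant and gives
$$P\,\mathbb E[\epsilon\sigma(u_i)]=\frac{\vartheta_0E_T}{2E_*}\,y_i+o(1)(1+|y_i|).$$
Since $E_T\to E_*$ as $T\to\infty$, suitable $T$ and $\vartheta_0$ give (a) with $\delta/2$ in place of $\delta$.

**Step 3: the remainder.** Fix a unit $\lambda$. The estimates below apply equally to the reflected walk. For the first component of $r_i$, approximate $\sigma$ uniformly by a smooth function and use (5).

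For the second, take a smooth odd $h$ with $|h|\le1/2$ that equals $\sigma'-1/2$ outside $[-\delta',\delta']$. Put $\bar h=\mathbb Eh'(Z)=\mathbb E[Zh(Z)]$, so that $\bar h=1/\sqrt{2\pi}+O(\delta')$. Replacing $\sigma'-1/2$ by $h$ and $1/\sqrt{2\pi}$ by $\bar h$ causes a mean square error of at most
$$C\|X\|^2\max_i\mathbb P(|u_i|\le\delta')+Cn\delta'^2\le Cn(\delta'+o(1)).$$

Define $h_j(u)=\mathbb Eh(u+\sqrt{1-q_j}Z)$ and
$$V_j(w)=\sum_i\lambda_i\big(h_j(w^Tx_i)x_i-\bar hw\big).$$
Then $V_0(0)=0$. Each increment of $V_j(w_j)$ has conditional mean of norm $O(\|X\|\nu\log d)=o(\sqrt n)$. The Jacobian is
$$DV_j(w)=M\big(\lambda\odot h_j'(Xw)\big)+\sum_i\lambda_i\big(h_j'(w^Tx_i)-\bar h\big)I.$$
By Lemma A.1(iv) and (5), $\mathbb E\|DV_j(w_j)\|_F^2\lesssim d^2\log d+o(nd)$. The Poincaré inequality bounds the expected conditional variance of each increment by $L/d$ times this quantity, which is $o(n)$. Thus $\mathbb E\|V_T(w_T)\|^2=o(n)$. Letting $\delta'\to0$ proves (c).

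**Step 4: a finite list.** Draw $d^C$ independent pairs and include their reflections. Parts (a)–(c) involve polynomially many averages, including the entries $\langle r_i^Tr_j\rangle$. Each summand has polynomially bounded variance. For large $C$, Chebyshev's inequality makes all these averages accurate to $d^{-10}$ with probability at least $1-1/d$. ∎

### C.3 Proof of Theorem 4.1

**Scaling the layers.** Choose a feasible $(\omega_0,\tau_0)$ with $4\sqrt{\omega_0\tau_0}\ge(1-\varepsilon/4)\kappa_B$. Let $(\omega,\tau)$ be its multiple with $4\sqrt{\omega\tau}=\eta P$. The multiplier is at most $1-\varepsilon/2$. Writing $s_1=2(\omega+\tau)/\pi$, we obtain from feasibility and convexity that
$$\Phi(\omega,\tau)\le(1-\varepsilon/2)B,\qquad c\max(s_1,\tau)\le2-\varepsilon,\qquad \omega+\tau\le2\pi.\tag6$$
Put $W=4\omega/\eta$ and $A=4\tau/\eta$, so that $\sqrt{WA}=P$.

Take a list of length $m$ from Lemma C.2. For each pair, use a neuron with outer weight $\epsilon\sqrt{A/m}$ and inner weight $\sqrt{W/m}\,w$. This network leaves a residual of size at most $\delta$ in the norm $|\cdot|$.

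**The scores of this network.** Absorb the signs $\epsilon$ by an orthogonal change of coordinates, and use the inner product given by averaging over the list. The gradients become
$$g_i^0=\big(\sqrt W\sigma(u_i),\ \sqrt A\,\sigma'(u_i)x_i\big).$$
Let $\bar g=(\sqrt W,\sqrt A\,w)/\sqrt{2\pi}$. Let $\Pi$ project onto the vectors $(0,v)$ with $v$ constant over the list. By reflection symmetry, $\Pi\bar g=0$.

We can write $g_i^0$ as $\bar g+(0,\sqrt Ax_i/2)$ plus the vector $r_i$ with its components scaled by $\sqrt W$ and $\sqrt A$. Lemmas A.1(i) and C.2(c) therefore give
$$\eta\,\|\hat{\mathbb E}[g^0(g^0)^T]-G_0\|=o(1),\qquad G_0:=\bar g\bar g^T+\frac A4\Pi .$$
By Lemma C.2(b), uniformly in $i$,
$$\tfrac\eta2\|g_i^0\|^2=(1+o(1))(\omega+d\tau),\qquad \eta\|\Pi g_i^0\|^2=d\tau,$$
and both $\eta\|\bar g\|^2$ and $\eta\,\bar g^Tg_i^0$ equal $(1+o(1))s_1$. Diagonalizing $G_0$ yields
$$\eta\,(g_i^0)^T(2I-c\eta G_0)^{-1}g_i^0=(1+o(1))\Phi(\omega,\tau).\tag7$$

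**Exact interpolation.** We fit residuals iteratively, as in Bubeck et al. (2020). In round $j\ge1$, apply Lemma C.2 to the residual divided by $\delta^j$, and use layer scales $\delta^jW$ and $\delta^jA$. After $O(\log d)$ rounds, every residual is at most $d^{-20}$.

We remove what remains with thin bumps, following Baum (1988). For each $i$, draw a uniform unit vector $w\perp x_i$. W.h.p., $|w^Tx_j|\ge d^{-5}$ for all $i$ and all $j\ne i$. With $v=d^{-7}x_i$, the network
$$\sigma((w+2v)^Tx)-\sigma((w+v)^Tx)-\sigma((w-v)^Tx)+\sigma((w-2v)^Tx)$$
equals $d^{-6}$ at $x_i$ and vanishes at all other samples. Add the required multiples of these networks, with balanced layers. Their total squared parameter norm is $O(d^{-12})$.

**Stability.** Let $g_i'$ collect the gradients of all added neurons. For $\delta\le1/2$ and an absolute constant $C$, summing over the rounds gives
$$\eta\|\hat{\mathbb E}g'g'^T\|\le C\delta,\qquad \eta\|g_i'\|^2\le C\delta B .$$
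Extend $G_0$ by zero. Then $\eta\|G-G_0\|\le C\sqrt\delta$, while (6) gives $2I-c\eta G_0\succeq(\varepsilon/2)I$. For small $\delta$, it follows that $c\eta\|G\|<2$, which settles the case of GD. For $B<\infty$, (6) and (7) give
$$\ell_i\le\big(1+C\sqrt\delta/\varepsilon\big)\big(1-\varepsilon/2+C\delta+o(1)\big)B\le B$$
once $\delta$ is small in terms of $\varepsilon$. Proposition 3.1 completes the proof. ∎

The output satisfies $\eta\|G\|\le2$ and $\eta\|g_i\|^2\le2B$. We use this in Appendix D.

### C.4 Proof of Proposition 4.2

For unit $w$, let $\phi_w(x)=(|w^Tx|-\mathbb E|w^Tx|)/2$. By homogeneity, the squared increments of $\phi_w$ have the same mean as under Gaussian inputs. Thus
$$\mathbb E(\phi_w-\phi_{w'})^2=2\big(\xi(1)-\xi(w^Tw')\big),\qquad \xi(q)=\frac{\sqrt{1-q^2}+q\arcsin q-1}{2\pi}.$$
The function $\xi$ is even and has nonnegative Taylor coefficients. It satisfies $\xi'(1)=1/4$ and $\xi''(q)=1/(2\pi\sqrt{1-q^2})$.

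**Step 1: the Gaussian process.** Let $\mathcal G$ be the centered Gaussian process with the covariance of $\phi_w$. Its expected maximum depends only on its increments, so we may compute it with covariance $\xi$. Split $\xi$ into a Taylor polynomial and a tail $\xi_{\rm tail}$.

For the polynomial, apply (1) with
$$\varphi=(\xi'')^{-1/2}+\delta=\sqrt{2\pi}\,(1-q^2)^{1/4}+\delta .$$
This function is concave and decreasing. The resulting bound is at most $\int_0^1\sqrt{\xi''}+\delta/8=E_*+\delta/8$.

The tail process has squared increments at most $\xi_{\rm tail}'(1)\|w-w'\|^2$. By the Sudakov–Fernique inequality, its expected maximum is at most $\sqrt{d\,\xi_{\rm tail}'(1)}$. Letting the degree grow and $\delta\to0$ gives $\mathbb E\max\mathcal G\le(E_*+o(1))\sqrt d$.

**Step 2: universality.** Condition on $\zeta$ and put $e=\zeta/\|\zeta\|$. W.h.p., $\|e\|_\infty\lesssim n^{-1/2}$. Let $\mathcal H(w)=\sum_ie_i\phi_w(x_i)$. Its increments are sub-Gaussian in the Euclidean metric. By Dudley's inequality, restricting to a $\delta$-net $\mathcal W$ of size at most $(3/\delta)^d$ changes the expected maximum by at most $C\delta\sqrt{d\log(3/\delta)}$.

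Replace the maximum by $\beta^{-1}\log\sum_{w\in\mathcal W}e^{\beta\mathcal H(w)}$, with $\beta=K\sqrt d$. This costs at most $\sqrt d\log(3/\delta)/K$.

Now replace the summands one at a time by independent copies of $e_i\mathcal G$. Let $Y$ be either version of a summand. Let $\langle\cdot\rangle_0$ denote the Gibbs average without it. Along the segment that adds $Y$, the third derivative is bounded by
$$8\beta^2\langle|Y|^3e^{\beta|Y|}\rangle_0\,\langle e^{\beta|Y|}\rangle_0 .$$
The Gibbs weights are independent of $Y$, and $\beta|e_i|\to0$. By Cauchy–Schwarz and sub-Gaussianity, this expression has mean $O(\beta^2|e_i|^3)$. The total replacement error is $O(d/\sqrt n)=o(\sqrt d)$.

Taking $K$ large and then $\delta$ small gives $\mathbb E\max\mathcal H\le(E_*+o(1))\sqrt d$. The maximum is $1$-Lipschitz in $X$, and the same argument applies to $-\zeta$. So w.h.p.,
$$\sup_w|\zeta^T\phi_w(X)|\le(E_*+o(1))\sqrt{nd}.\tag8$$

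**Step 3: removing the affine part.** Let $\Pi_X$ project onto the span of the all-ones vector and the columns of $X$. Then $\mathbb E\|\Pi_X\zeta\|^2\le d+1$. Lemma A.1(i)–(ii) gives $\hat{\mathbb E}\phi_w\to0$ and $\|\hat{\mathbb E}\phi_wx\|\to0$ uniformly in $w$. Hence $\sup_w\|\Pi_X\phi_w(X)\|=o(\sqrt n)$, and (8) also holds for $(I-\Pi_X)\zeta$.

Since $\sigma(w^Tx)-\phi_w(x)$ is affine in $x$, summing over neurons gives
$$\zeta^Tf(X;\theta)\le(E_*+o(1))\sqrt{nd}\,\|\theta\|_{\mathcal P}+\|\Pi_X\zeta\|\,\|f(X;\theta)\|.$$
Dividing by $n$ completes the proof. ∎

## D Missing proofs in Section 5

Fix an integer $r$ with $\sqrt{2/r}\le\varepsilon/10$. Let $k=\lfloor d^\alpha\rfloor$, where $\alpha\le\gamma/8$ will be chosen small in terms of $r$. We call the structured samples in Assumption 5.1 *planted* and the others *null*.

### D.1 The reduction

To generate one example, draw $t\sim\mathcal N(0,I_r)$. If $\|t\|\notin[1/k,k]$, draw $z\sim\mathcal N(0,I_k)$ and an independent uniform phase $U$.

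Otherwise, put $V=k^4/\|t\|^2$, $v_0=2k/\pi$ and $m=\lceil V/v_0\rceil$. Then $k\le m\le2k^5$. Add $m$ fresh samples to obtain $(z',U)$, adding phases modulo one. Accept with probability
$$\exp\Big(-\frac{\|z'\|^2}2\Big(\frac1V-\frac1{mv_0}\Big)\Big),$$
and repeat upon rejection. The overall acceptance probability is $(V/(mv_0))^{k/2}\ge1/2$. An accepted $z'$ has law $\mathcal N(0,VI_k)$. Set $z=z'/\sqrt V$.

Complete $(z,t)$ with independent coordinates to a standard Gaussian vector $\tilde x\in\mathbb R^d$. Output
$$(x,y)=\frac{\sqrt d}{\|\tilde x\|}\Big(\tilde x,\ \sqrt{2/r}\,\|t\|\cos2\pi U\Big).$$
Repeating this $n$ times takes polynomial time w.h.p. The inputs are independent and uniform on the sphere, and they are independent of $s$. The distribution in Theorem 5.2 is the one obtained from planted samples.

### D.2 Proof of part 1

Let $u=s^Tz$. Take a smooth even function $\chi$ with values in $[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define
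$$F(u,t)=\sqrt{2/r}\,\|t\|\cos\Big(\frac{2\pi k^2u}{\|t\|}\Big)\chi\Big(\frac u{k^2\|t\|}\Big),\qquad F(u,0)=0 .$$
This function is even and positively homogeneous. On its support in $\mathbb S^r$, we have $\|t\|\ge1/(3k^2)$. Hence its $C^p$ norm on the sphere is $k^{O_r(1)}$.

By the cosine transform, $F$ is an integral of ReLU neurons with total weight $k^{O_r(1)}$. Round their directions to a sufficiently fine net of $\mathbb S^r$. This gives a network $f^*$ with width and path norm $k^{O_r(1)}$, and with $|f^*-F|\le k^{-3}\|(u,t)\|$. For small $\alpha$, the width and path norm are at most $d^{\gamma/8}$.

W.h.p., every example has $\|\tilde x\|=(1+o(1))\sqrt d$ and $\|(u,t)\|=O(\sqrt{\log d})$. If $\|t\|<1/k$, both the label and $F$ are $O(1/k)$. Otherwise, the cutoff equals one and $U=k^2u/\|t\|+e'\bmod1$, where $e'$ is centered Gaussian with variance at most $k^{-5}$. W.h.p., all these errors are at most $k^{-2}$. By homogeneity, $\max_i|y_i-f^*(x_i)|\lesssim1/k$.

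The same event gives $\|y\|_\infty\le\log d$. Conditional on $t$, the phase is either uniform or a Gaussian of variance at least $k^2$ reduced modulo one. Hence $\mathbb Ey^2\to1$, and Chebyshev's inequality gives $\|y\|^2/n\to1$. ∎

### D.3 Proof of part 2

Apply Theorem 4.1 at LR $\eta_*/2$ to the labels $(k/C)(y-f^*(X))$, where $C$ is large enough to normalize them. Rescale the output to fit $y-f^*(X)$. For $\eta\le d^{\alpha/2}\eta_*$, this network satisfies
$$\eta\|G\|=o(1),\qquad \eta\max_i\|g_i\|^2/B=o(1).\tag9$$

Next let $R=\max(1,\sqrt{d/B})$. Feasible pairs in the definition of $\kappa_B$ have $\omega,\tau\le2\pi$ and $\tau\le B/d$. Thus $\kappa_B\lesssim1/R$.

Let $P^*\le d^{\gamma/8}$ be the path norm of the teacher. Rescale its neurons so that $\|w_j\|=R|a_j|$. Then $W=RP^*$ and $A=P^*/R$. Lemma A.1(i) and Cauchy–Schwarz give $\|G\|\le2(W+A)$. The teacher depends only on $(u,t)$, so $\|g_i\|^2\le W\log^2d+dA$. Since $\eta RP^*\lesssim d^{-\gamma/4}$ and $d/R^2\le B$, the teacher also satisfies (9).

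The sum of the two networks interpolates $y$. The Gram matrices of their gradients add, so the sum satisfies (9) as well. It is stable by Proposition 3.1. ∎

### D.4 Proof of part 3

Suppose such an algorithm exists. Run it on the output of the reduction, stopping at its polynomial time bound. Declare *planted* if it returns $\theta$ with
$$\|f(X;\theta)-y\|\le\frac\varepsilon{10}\sqrt n,\qquad\|\theta\|_{\mathcal P}\le\Big(1-\frac\varepsilon4\Big)P.\tag{10}$$

In the planted case, Theorem 3.2 bounds the path norm of a stable output by $(1+o(1))P/(1+\varepsilon)$. So (10) holds with probability bounded away from zero.

In the null case, the variables $\zeta_i=\sqrt2\cos2\pi U_i$ satisfy the assumptions of Proposition 4.2. Moreover, in probability,
$$\frac{\|y-\zeta\|^2}n\to\mathbb E\Big(\frac{\|t\|}{\sqrt r}-1\Big)^2\le\frac2r .$$
The first inequality in (10) then gives $\zeta^Tf(X;\theta)/n\ge1-\varepsilon/5-o(1)$ and $\hat{\mathbb E}f^2=O(1)$. The second, with Proposition 4.2, gives $\zeta^Tf(X;\theta)/n\le1-\varepsilon/4+o(1)$. These are incompatible, so w.h.p. no $\theta$ satisfies (10).

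The test runs in time polynomial in $k$ and has advantage bounded away from zero. This contradicts Assumption 5.1. ∎
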